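\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\di}{\mathrm{div}\,}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\bnorm}[1]{|\kern-0.12em|\kern-0.12em|#1|\kern-0.12em|\kern-0.12em|}
\newtheorem{remark}[theorem]{Remark}

\title{Pinning the pressure in a distributed optimal control problem
constrained by the {S}tokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what happens to a pressure-tracking Stokes control problem, and to the multigrid preconditioner of Dr{\u a}g{\u a}nescu and Soane for its reduced Hessian, when the discrete pressure is set to zero at a mesh vertex instead of being given zero mean. We use Taylor--Hood elements on uniformly refined meshes of triangles or parallelograms in a convex polygon, with fixed weights in the cost functional. The discrete controls still converge to the solution of the zero-mean problem. Unless a certain scalar vanishes, they do so at the exact rate $|\ln h|^{-1/2}$, with an explicit constant that comes from Jeffery--Hamel flow. For a fixed number of grids, exactly one eigenvalue of the preconditioned Hessian per grid stays away from~$1$ as $h\downarrow0$. For two grids the two limits are reciprocal. Finally, the regularization parameter $\beta$ has a critical value $\beta_c>0$ with the following property for all sufficiently fine base meshes. If $\beta>\beta_c$, the preconditioned Hessian is well conditioned, uniformly in the number of grids. If $\beta<\beta_c$, the preconditioner with three or more grids is indefinite, and the preconditioned Hessian has a negative eigenvalue whose modulus grows doubly exponentially with the number of grids.
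\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PINNED PRESSURE IN STOKES CONTROL}{PINNED PRESSURE IN STOKES CONTROL}

\section{Introduction}\label{sec:intro}

The pressure of an enclosed incompressible flow is determined only up to a constant. In analysis the constant is fixed by requiring zero mean. In computations it is often fixed by \emph{pinning}, that is, by setting the pressure to zero at one node. For a single flow simulation the two choices give the same velocity and the same pressure gradient. They stop being equivalent when the pressure enters a cost functional.

We study this difference for the tracking problem
\begin{equation}\label{equ:cost}
 \min_{u,p,f}\ \frac{\gamma_u}{2}\|u-u_d\|^2+\frac{\gamma_p}{2}\|p-p_d\|^2
 +\frac{\beta}{2}\|f\|^2 ,
\end{equation}
subject to
\begin{equation}\label{equ:stokes}
 -\Delta u+\nabla p=f,\quad \di u=0\ \text{ in }\Omega,\qquad
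 u=0\ \text{ on }\partial\Omega,\qquad \int_\Omega p=0 .
\end{equation}
Here $\Omega\subset\R^2$ is a convex polygon, $\|\cdot\|$ is the $L_2$-norm, the targets are square integrable, and $p_d$ has zero mean. The weights $\gamma_u\ge0$, $\gamma_p>0$ and $\beta>0$ are fixed.

Preconditioners for the optimality system of this problem were given by Rees and Wathen~\cite{RW}. Building on~\cite{DD}, Dr{\u a}g{\u a}nescu and Soane~\cite{DS} constructed two-grid and multigrid preconditioners for its reduced Hessian. For zero-mean pressures and a fine enough base mesh, they proved that all eigenvalues of the preconditioned Hessian are $1+O(h)$. The two-grid result was later extended to the Navier--Stokes equations, again with zero-mean pressures~\cite{SD}. In \cite[Section~4]{DS} it is also reported, as a numerical observation, that pinning the pressure leaves exactly two of the two-grid eigenvalues at a distance of order one from the rest.

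That observation suggests the question of this article: \emph{what does the pinned discretization compute, and what becomes of the multigrid method?} The studies of pinning that we know concern the forward problem. Bochev and Lehoucq~\cite{BL} compare point and mean constraints for the pure Neumann problem. Tominec, Ahlkrona and Braack~\cite{TAB} estimate the inf-sup constant for pressures that vanish on a small set. We are not aware of an analysis for the control problem.

Our answer has three parts. They hold for Taylor--Hood elements on uniformly refined meshes of triangles or parallelograms, with the pin at a vertex of the initial mesh.
\begin{enumerate}
\item The pinned controls converge to the solution of \eqref{equ:cost}--\eqref{equ:stokes}, with $L_2$-error
\[
 \frac{|\mu|+o(1)}{\sqrt{\kappa\,|\ln h|}} .
\]
Here $\mu$ is the mismatch between the additive constant of the target and the optimal pressure at the pin, and $\kappa$ is an explicit function of the opening angle there (Theorem~\ref{thm:control}). If $\mu\ne0$, halving the error asymptotically requires replacing $h$ by $h^4$.
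\item With a fixed number $L+1$ of grids, exactly $L+1$ eigenvalues of the preconditioned Hessian fail to converge to~$1$. Each of them has a limit. For two grids the limits are $\lambda$ and $1/\lambda$, where
\[
 \lambda+\lambda^{-1}=2+\sigma^2\gamma_p|\Omega|/\beta ,
\]
and $\sigma>0$ depends only on the cells that meet at the pin (Theorem~\ref{thm:outliers}).
\item The value $\beta_c=2\sigma^2\gamma_p|\Omega|$ is a sharp threshold. Let the base mesh be sufficiently fine. For $\beta>\beta_c$ the preconditioned Hessian is well conditioned, uniformly in the number of grids. For $\beta<\beta_c$ and at least three grids it has an eigenvalue $-y<0$ with $\ln(1+y)$ comparable to $h_{\rm base}/h$ (Theorem~\ref{thm:multi}). Refining the base mesh, which is the remedy for small $\beta$ in~\cite{DS}, does not restore positivity. We do not treat the case $\beta=\beta_c$.
\end{enumerate}
On the unit square with square cells, pinned at a corner, we show that $\beta_c>2\gamma_p$. On the unit cube with cubic cells there is no stable range at all: for every $\beta$, the preconditioner with three or more grids is indefinite once the base mesh is fine enough.

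Pinning adds a rank-one term to the Hessian, generated by the vector that represents the discrete pressure at the pin. This alone shows that there are at most two outliers for two grids. The rest of the analysis depends on how that vector changes from level to level. Its norm diverges, while its increments converge to dilates of a single profile. Several ingredients are classical. The upper bound $C|\ln h|^{1/2}$ for the norm is in essence the discrete Sobolev inequality~\cite{BS}. The singular flow that determines $\kappa$ is the creeping Jeffery--Hamel flow~\cite{Je,MD}. The role of the number $2$ in the positivity of a W-cycle is familiar from multigrid with noninherited forms~\cite{BPX}.

Section~\ref{sec:conv} describes the pinned discretization and establishes its rate of convergence. The preconditioners are analyzed in Section~\ref{sec:prec}, with the help of a matrix lemma proved in Appendix~\ref{sec:app}. Section~\ref{sec:ex} treats the square and the cube, and Section~\ref{sec:concl} gives conclusions.

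\section{Discretization and convergence results}\label{sec:conv}

We write $(\cdot,\cdot)$ for $L_2$-inner products, $\|\cdot\|_\nu$ for the norm of $H^\nu(\Omega)$, and $v\otimes v$ for the operator $f\mapsto(v,f)v$. The positive constants $C$ and $c$ may depend on the data and the weights, but not on the mesh level. For velocity-pressure pairs let
\begin{align*}
 \B\big((u,p),(v,q)\big)&=(\nabla u,\nabla v)-(p,\di v)-(q,\di u),\\
 \bnorm{(v,q)}^2&=\|\nabla v\|^2+\|q\|^2 .
\end{align*}
Denote the weak solution of \eqref{equ:stokes} by $(\U f,\p f)$. The operators $\U$ and $\p$ are bounded from $H^{-1}(\Omega)^2$ to $H^1_0(\Omega)^2$ and $L_2(\Omega)$, respectively. Because $\Omega$ is a convex polygon, there is an $s\in(0,1/2)$, fixed from now on, such that
\begin{equation}\label{equ:reg}
 \|\U f\|_{2+\nu}+\|\p f\|_{1+\nu}\le C\|f\|_\nu,\qquad \nu\in\{0,s\};
\end{equation}
see \cite[Theorem~5.5]{Da}, restated in this form in \cite[Theorem~2.2]{GH}. In particular, $\U f\in C^1(\bar\Omega)^2$ and $\p f\in C(\bar\Omega)$ when $f\in H^s(\Omega)^2$.

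The reduced Hessian is $H=\beta I+G$, where $G=\gamma_u\,\U^*\U+\gamma_p\p^*\p$. The optimal control is
\[
 f^*=H^{-1}(\gamma_u\,\U^*u_d+\gamma_p\p^*p_d),
\]
and we put $u^*=\U f^*$, $p^*=\p f^*$. The adjoints $\U^*$ and $\p^*$ map $L_2$ into $H_0^1(\Omega)^2$, and
\begin{equation}\label{equ:fstar}
 \beta f^*=\gamma_u\,\U^*(u_d-u^*)+\gamma_p\p^*(p_d-p^*) .
\end{equation}
Hence $f^*\in H^1_0(\Omega)^2$, and $p^*$ is continuous on $\bar\Omega$.

\subsection{Finite element approximation}\label{ssec:fe}

Let $\T_0$ be a conforming mesh of $\Omega$ consisting either of triangles or of parallelograms. Let $\T_j$ be its $j$th uniform refinement, whose mesh size is proportional to $h_j=2^{-j}$. We use the Taylor--Hood pair $\mathbf P_2$--$\mathbf P_1$ or $\mathbf Q_2$--$\mathbf Q_1$. The control space $V_j$ consists of the continuous piecewise (bi)quadratic vector fields, and the velocity space is $V_j^0=V_j\cap H_0^1(\Omega)^2$. The space $M_j$ consists of the continuous piecewise (bi)linear functions with zero mean. Put $X_j=V_j^0\times M_j$.

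We take $\T_0$ fine enough for the inf-sup condition to hold uniformly in $j$ (see~\cite{BBF}), so that
\begin{equation}\label{equ:stab}
 \bnorm{Y}\le C\sup_{Y'\in X_j,\ \bnorm{Y'}=1}\B(Y,Y')\qquad\forall\,Y\in X_j .
\end{equation}
The discrete state $(\U_jf,\p_jf)\in X_j$ solves $\B((\U_jf,\p_jf),(v,q))=(f,v)$ for all $(v,q)\in X_j$. Quasi-optimality and \eqref{equ:reg} give
\begin{equation}\label{equ:approx}
 \bnorm{(\U f-\U_jf,\ \p f-\p_jf)}\le Ch_j^{1+\nu}\|f\|_\nu,\qquad\nu\in\{0,s\}.
\end{equation}
Let $J_j(f)$ be the functional in \eqref{equ:cost} evaluated at $(\U_jf,\p_jf,f)$, and let $f_j$ be its minimizer in $V_j$. Its Hessian is $H_j=\beta I+G_j$, where $G_j=\gamma_u\,\U_j^*\U_j+\gamma_p\p_j^*\p_j$. We regard $H_j$ as an operator on all of $L_2(\Omega)^2$. It leaves $V_j$ invariant and equals $\beta I$ on $V_j^\perp$. By \eqref{equ:approx} and the normal equations,
\begin{equation}\label{equ:Hj}
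 \|H_j-H\|\le Ch_j,\qquad \|f_j-f^*\|\le Ch_j ,
\end{equation}
as in \cite[Section~2]{DS}.

Now choose a vertex of $\T_0$, called the \emph{pin}, and place the origin there. It may be a corner of $\Omega$, a point on a side, or an interior point. Replace $M_j$ by the space of continuous piecewise (bi)linear functions that vanish at the pin. Since $(1,\di v)=0$ for $v\in V_j^0$, the discrete velocity is unchanged, and the discrete pressure becomes $\p_jf-(\p_jf)(0)$.

We compare this pressure with the target $p_d-m$, where $m\in\R$ is fixed. The choice $m=0$ leaves the target as it is, and for continuous $p_d$ the choice $m=p_d(0)$ pins the target as well. Let $\widehat J_j$ be the resulting reduced functional and $\hf_j$ its minimizer in $V_j$.

Define $(\ell_j,\xi_j)\in X_j$ by
\begin{equation}\label{equ:ell}
 \B\big((\ell_j,\xi_j),(v,q)\big)=q(0)\qquad\forall\,(v,q)\in X_j .
\end{equation}
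The symmetry of $\B$ gives $(\p_jf)(0)=(\ell_j,f)$ for every $f\in L_2(\Omega)^2$. Put $\tau=\gamma_p|\Omega|$. As $\p_jf-p_d$ is orthogonal to the constants, the pinned functional and its Hessian are
\begin{equation}\label{equ:rankone}
 \widehat J_j(f)=J_j(f)+\frac{\tau}{2}\big((\ell_j,f)-m\big)^2,\qquad
 \hH_j=H_j+\tau\,\ell_j\otimes\ell_j .
\end{equation}

\subsection{Estimates for the pressure at the pin}

Let $\delta_j=\ell_j-\ell_{j-1}$ for $j\ge1$.

\begin{lemma}\label{lem:basic}
The following estimates hold:
\begin{enumerate}
\item[(a)] $\|\delta_j\|\le C$;
\item[(b)] $|(\ell_j,f)-(\p f)(0)|+|(\delta_j,f)|\le Ch_j^s\|f\|_s$ for $f\in H^s(\Omega)^2$;
\item[(c)] $|(\ell_n,\delta_j)|\le C$ for $j>n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Piecewise (bi)linear functions on $\T_j$ satisfy $|q(0)|\le Ch_j^{-1}\|q\|$. Taking $q=\p_jf-\p_{j-1}f$ and using \eqref{equ:approx} with $\nu=0$, we get $|(\delta_j,f)|\le C\|f\|$, which is~(a).

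For (b), let $I_j$ be the nodal interpolant. It preserves the value at the pin, and $\|\p f-I_j\p f\|\le Ch_j^{1+s}\|f\|_s$. Take $q=\p_jf-I_j\p f$ and use \eqref{equ:approx} with $\nu=s$. This bounds the first term in (b). The bound on the second follows by subtracting consecutive levels.

By (a) and the inverse inequality, $\|\ell_n\|_s\le\|\ell_0\|_s+C\sum_{i=1}^nh_i^{-s}\le Ch_n^{-s}$. So (c) follows from (b) with $f=\ell_n$.
\end{proof}

Near the pin, $\Omega$ coincides with a cone $\Cone\supset\Omega$. For a boundary pin we write $\Cone=\{|\theta|<\omega/2\}$ in polar coordinates $(r,\theta)$, where $0<\omega\le\pi$, and we set
\[
 F(\theta)=\frac{\cos2\theta-\cos\omega}{\sin\omega-\omega\cos\omega}.
\]
For an interior pin, $\Cone=\R^2$ and we set $F=1/(2\pi)$. In both cases $\int F\,d\theta=1$. Let $\kappa=\int F^2\,d\theta$. Thus $\kappa=1/(2\pi)$ for an interior pin, and otherwise
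\begin{equation}\label{equ:kappa}
 \kappa=\frac{\omega(1+2\cos^2\omega)-3\sin\omega\cos\omega}
 {2(\sin\omega-\omega\cos\omega)^2}.
\end{equation}
This equals $3/(2\pi)$ on a side and $\pi/4$ at a right angle. The field $g=-r^{-1}F(\theta)\,e_r$ is the Stokes flow in $\Cone$ into a unit sink at the origin.

\begin{lemma}\label{lem:norm}
There is a field $\ell$ with $\ell-g\in L_2(\Omega)^2$ such that $(\p f)(0)=\int_\Omega\ell\cdot f$ for all $f\in H^s(\Omega)^2$. Moreover, $\ell_j\to\ell$ in $H^{-1}(\Omega)^2$, and
\begin{equation}\label{equ:norm}
 \|\ell_j\|=\sqrt{\kappa\,|\ln h_j|}+O(1).
\end{equation}
\end{lemma}
\begin{proof}
The integral makes sense because $H^s\subset L_{2/(1-s)}$ and $g\in L_{2/(1+s)}$ on $\Omega$. Since $F'''+4F'=0$, the field $g$ and the pressure $\varpi=F''(\theta)/(2r^2)$ satisfy $-\Delta g+\nabla\varpi=0$ and $\di g=0$ away from the origin. Also $g=0$ on $\partial\Cone\setminus\{0\}$.

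Let $\chi$ be a smooth cutoff that equals $1$ near the origin and is supported in a disc in which $\Omega$ and $\Cone$ coincide. Let $(u,p)=(\U f,\p f)$ and $u_r=u\cdot e_r$. For small $\varepsilon$, Green's formula on $\Omega_\varepsilon=\Omega\cap\{r>\varepsilon\}$ gives
\begin{align*}
 \int_{\Omega_\varepsilon}f\cdot\chi g
 &=\int_{\Omega_\varepsilon}\Big(u\cdot\big(\nabla(\chi\varpi)-\Delta(\chi g)\big)
 -p\,\di(\chi g)\Big)+\int_{r=\varepsilon}Fp\,d\theta\\
 &\quad-\int_{r=\varepsilon}\Big(F\,\partial_ru_r
 +\big(F-\tfrac12F''\big)\frac{u_r}{\varepsilon}\Big)d\theta .
\end{align*}
The first integrand on the right is supported in a fixed annulus, so its integral is an $L_2$-bounded linear functional of $f$ that does not depend on $\varepsilon$. The second integral tends to $p(0)$. The last integral tends to zero, for a reason that depends on the position of the pin.
\begin{itemize}
\item At an interior pin, $F$ is constant, and $\int u_r\,d\theta=0$ on every small circle because $\di u=0$.
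\item At a corner, $u$ vanishes on two nonparallel sides, so $u(0)=0$ and $\nabla u(0)=0$.
\item On a side $\{x_1=0\}$ we have $u(0)=\partial_2u(0)=0$, and then $\partial_1u_1(0)=0$ because $\di u=0$. So $\partial_ru_r$ and $u_r/\varepsilon$ both tend uniformly to $\partial_1u_2(0)\cos\theta\sin\theta$. This function is odd, while $F$ is even.
\end{itemize}
The first assertion now follows from the Riesz representation theorem. The convergence in $H^{-1}$ follows from Lemma~\ref{lem:basic}(b).

Let $g_j=\min(1,r^2/h_j^2)\,g$. Direct integration over $\Omega$ gives
\[
 \|g_j\|^2=\kappa|\ln h_j|+O(1),\qquad\|\nabla g_j\|\le Ch_j^{-1},\qquad
 \|g-g_j\|_{L_{2/(1+s)}}\le Ch_j^s .
\]
Write $\ell_j-g_j=(\ell_j-\ell)+(g-g_j)+(\ell-g)$. For $v\in V_j$, Lemma~\ref{lem:basic}(b) and the inverse inequality yield
\[
 |(\ell_j-g_j,v)|\le Ch_j^s\|v\|_s+C\|v\|\le C\|v\| .
\]
Hence $\|\ell_j-\pi_jg_j\|\le C$, where $\pi_j$ is the $L_2$-projection onto $V_j$. Since also $\|g_j-\pi_jg_j\|\le Ch_j\|\nabla g_j\|\le C$, we obtain \eqref{equ:norm}.
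\end{proof}

Next we magnify the problem at the pin. All functions are extended by zero to $\R^2$. On each bounded set, the dilated meshes $2^j\T_j$ agree for large $j$ with a fixed mesh $\T_\infty$ of $\Cone$. This mesh is determined by the cells of $\T_0$ that meet at the pin. We use three spaces:
\begin{itemize}
\item $\widetilde X_j$ is the analogue of $X_j$ on $2^j\T_j$.
\item $X_\infty$ consists of the Taylor--Hood pairs $(v,q)$ on $\T_\infty$ with $v=0$ on $\partial\Cone$ and finite seminorm $\bnorm{(v,q)}$.
\item $X_c$ consists of the pairs in $X_\infty$ with compact support and $\int q=0$.
\end{itemize}
Every element of $X_c$ lies in $\widetilde X_j$ for large $j$. The stability estimate \eqref{equ:stab} is invariant under dilation, so it holds in $\widetilde X_j$ with the same constant. By \eqref{equ:ell}, the pair
\[
 Z_j=(z_j,\zeta_j)=\big(h_j\,\ell_j(h_j\,\cdot),\ h_j^2\,\xi_j(h_j\,\cdot)\big)
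 \in\widetilde X_j
\]
satisfies $\B(Z_j,(v,q))=q(0)$ for all $(v,q)\in\widetilde X_j$.

\begin{lemma}\label{lem:blowup}
There is a pair $Z=(z,\zeta)\in X_\infty$ such that
\begin{equation}\label{equ:limit}
 \B(Z,(v,q))=q(0)\qquad\forall\,(v,q)\in X_\infty .
\end{equation}
Every such pair satisfies $\bnorm{Z_j-Z}\to0$. In particular, $\nabla z$ is determined by $\T_\infty$. It is not zero.
\end{lemma}
\begin{proof}
We first show that $X_c$ is dense in $X_\infty$. Let $(v,q)\in X_\infty$. Setting the distant nodal values of $q$ to zero approximates it in $L_2$ by a compactly supported function. The integral of that function can be removed by subtracting a multiple of $\phi_R$, the sum of the pressure basis functions with nodes in $\{r<R\}$. This correction tends to zero as $R\to\infty$, because $\|\phi_R\|/\int\phi_R\le C/R$.

For the velocity, truncate the values of $v$ and multiply by a logarithmic cutoff. This approximates $v$, in the seminorm $\|\nabla\cdot\|$, by compactly supported fields that vanish on $\partial\Cone$. Then apply the Scott--Zhang projection~\cite{SZ}. It is local, is bounded in this seminorm, preserves zero boundary values, and fixes $v$. This proves density.

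We also use the following compactness property. A bounded sequence $Y_j\in\widetilde X_j$ has a subsequence whose velocity gradients and pressures converge, uniformly on bounded sets, to those of some $Y\in X_\infty$ with $\bnorm{Y}\le\sup_j\bnorm{Y_j}$. To see this, subtract from each velocity its value at the origin and use a diagonal argument; the spaces are finite dimensional on bounded sets.

Since $|q(0)|\le C\|q\|$ on the dilated meshes, stability gives $\bnorm{Z_j}\le C$. A subsequential limit satisfies \eqref{equ:limit} on $X_c$, and hence on $X_\infty$.

Now let $Z$ be any solution of \eqref{equ:limit}, and let $Y\in X_c$. For large $j$, stability provides $Y_j'=(v_j',q_j')\in\widetilde X_j$ with $\bnorm{Y_j'}=1$ and
\[
 \bnorm{Z_j-Y}\le C\big(q_j'(0)-\B(Y,Y_j')\big).
\]
Pass to a subsequence along which the left side tends to its upper limit and $Y_j'$ converges locally to some $Y'\in X_\infty$. Since $Y$ has compact support, the right side tends to $C\,\B(Z-Y,Y')$. Therefore
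\[
 \limsup_{j\to\infty}\bnorm{Z_j-Y}\le C\bnorm{Z-Y},
\]
with $C$ independent of $Y$. By density, $\bnorm{Z_j-Z}\to0$. Finally, \eqref{equ:limit} with $v=0$ and $q(0)\ne0$ shows that $\di z\ne0$.
\end{proof}

Let $\Sd$ be the unitary dilation $(\Sd v)(x)=2v(2x)$ of $L_2(\R^2)^2$, so that $z_j=\Sd^{-j}\ell_j$. By \eqref{equ:norm} the fields $z_j$ are unbounded in $L_2$. The rescaled increments, however, converge.

\begin{proposition}\label{prop:profile}
The fields $\Sd^{-j}\delta_j$ converge in $H^1(\R^2)^2$ to a nonzero field $D$ with $\nabla D=\nabla(z-\Sd^{-1}z)$. The dilates $\Sd^kD$, $k\ge1$, are linearly independent. In particular, the limit
\[
 \sigma=\lim_{j\to\infty}\|\ell_j-\ell_{j-1}\|=\|D\|
\]
exists, is positive, and depends only on the cells of $\T_0$ that meet at the pin.
\end{proposition}
\begin{proof}
Put $D_j=\Sd^{-j}\delta_j=z_j-\Sd^{-1}z_{j-1}$. By Lemma~\ref{lem:blowup}, $\nabla D_j\to\nabla(z-\Sd^{-1}z)$ in $L_2$.

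Let $|\cdot|_s$ be the homogeneous $H^s$-seminorm on $\R^2$. For $w\in H^1(\R^2)^2$, the Sobolev embedding gives $\|w\|_{H^s(\Omega)}\le C|w|_s$. So Lemma~\ref{lem:basic}(b), scaling and interpolation yield
\[
 |(D_j,w)|=|(\delta_j,\Sd^jw)|\le Ch_j^s\,|\Sd^jw|_s=C|w|_s
 \le C\|w\|^{1-s}\|\nabla w\|^s .
\]
Apply this to both $D_j$ and $D_i$ with $w=D_j-D_i$. We get
\[
 \|D_j-D_i\|^{1+s}\le C\|\nabla(D_j-D_i)\|^s ,
\]
so $D_j$ converges in $L_2$ as well. The limit is nonzero because $\|\nabla\Sd^{-1}z\|=\frac12\|\nabla z\|$ and $\nabla z\ne0$.

A linear relation among the fields $\Sd^kD$ would give $\Sd$ a nonzero finite-dimensional invariant subspace, and hence a complex eigenvector. But a nonzero $L_2$-function cannot be a multiple of its dilate. Its squared norms on the dyadic annuli would form a two-sided geometric sequence, which is not summable.
\end{proof}

\subsection{Convergence of the optimal controls}

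We have
\begin{equation}\label{equ:yj}
 \beta H_j^{-1}\ell_j=\ell_j-w_j,\qquad w_j=H_j^{-1}G_j\ell_j .
\end{equation}
The operator $G$ is bounded from $H^{-1}$ to $L_2$, and $\|(G_j-G)\ell_j\|\le Ch_j\|\ell_j\|\to0$. By Lemma~\ref{lem:norm}, $w_j$ therefore converges in $L_2$ to $w_\infty=H^{-1}G\ell$. Together with \eqref{equ:norm} this gives
\begin{equation}\label{equ:N}
 N_j:=1+\tau\,(H_j^{-1}\ell_j,\ell_j)
 =\frac{\tau\kappa}{\beta}\,|\ln h_j|\,(1+o(1)).
\end{equation}

\begin{theorem}\label{thm:control}
Let $\mu=m-p^*(0)$. As $j\to\infty$,
\begin{equation}\label{equ:control}
 \|\hf_j-f^*\|=\frac{|\mu|+o(1)}{\sqrt{\kappa\,|\ln h_j|}} .
\end{equation}
Furthermore, there is a constant $c_*>0$, independent of the targets and of $m$, such that
\begin{equation}\label{equ:state}
 \|\U_j\hf_j-u^*\|+\|\p_j\hf_j-p^*\|=\frac{c_*|\mu|+o(1)}{|\ln h_j|}.
\end{equation}
\end{theorem}
\begin{proof}
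Let $\mu_j=m-(\ell_j,f_j)$. By \eqref{equ:Hj} and Lemma~\ref{lem:basic}(b),
\[
 |\mu_j-\mu|\le Ch_j\|\ell_j\|+Ch_j^s\|f^*\|_s\to0 .
\]
By \eqref{equ:rankone}, the optimality condition for $\hf_j$ is $H_j(\hf_j-f_j)=\tau(m-(\ell_j,\hf_j))\ell_j$. Solving it and using \eqref{equ:yj} and \eqref{equ:N}, we find
\begin{equation}\label{equ:spike}
 \hf_j-f_j=\frac{\tau\mu_j}{N_j}H_j^{-1}\ell_j
 =\frac{\mu+o(1)}{\kappa|\ln h_j|}\,(\ell_j-w_j).
\end{equation}
Now \eqref{equ:control} follows from \eqref{equ:norm} and \eqref{equ:Hj}.

The fields $\ell_j-w_j$ converge in $H^{-1}$ to $\psi=\ell-w_\infty$, and $h_j\|\ell_j-w_j\|\to0$. By \eqref{equ:approx}, their discrete states converge in $L_2$ to $(\U\psi,\p\psi)$. The discrete state of $f_j$ differs from $(u^*,p^*)$ by $O(h_j)$. So \eqref{equ:state} holds with $c_*=(\|\U\psi\|+\|\p\psi\|)/\kappa$. Finally, $\psi\ne0$ because $\psi\notin L_2$, and $\psi=-\Delta\U\psi+\nabla\p\psi$. Hence $c_*>0$.
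\end{proof}

\begin{remark}\rm
The pressure in \eqref{equ:state} has zero mean. Thus, when $\mu\ne0$, subtracting the mean after the optimization does not remove the logarithmic error. Subtracting it before the pressure enters the cost functional, and keeping the target $p_d$, restores $J_j$ exactly. This familiar device leaves the pinned Stokes matrix untouched. In the Hessian it replaces the mass matrix $\mathbf M_p$ of the pinned pressure basis by $\mathbf M_p-|\Omega|^{-1}\mathbf w\mathbf w^T$, where $\mathbf w$ is the vector of integrals of the basis functions.
\end{remark}

\section{Two-grid and multigrid preconditioners for the pinned Hessian}\label{sec:prec}

In~\cite{DS} an approximate inverse $K$ is transferred from $V_{j-1}$ to $V_j$ as $K\pi_{j-1}+\beta^{-1}(I-\pi_{j-1})$. The Hessian is inverted exactly on the base level, one Newton step for the inverse is taken on each intermediate level, and none is taken on the finest level.

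With our convention that $\hH_j=\beta I$ on $V_j^\perp$, the transfer is automatic. For the base level $n$, the algorithm applied to the pinned Hessians reads
\begin{equation}\label{equ:K}
 K_0=\hH_n^{-1},\qquad K_k=2K_{k-1}-K_{k-1}\hH_{n+k}K_{k-1},\quad k\ge1 .
\end{equation}
Indeed, by induction $K_k$ is symmetric, leaves $V_{n+k}$ invariant, and equals $\beta^{-1}I$ on $V_{n+k}^\perp$. With the $L+1$ grids $\T_n,\dots,\T_{n+L}$, the preconditioner is $K_{L-1}$, and the preconditioned Hessian is
\[
 Q_{n,L}=K_{L-1}\hH_{n+L}\quad\text{on }V_{n+L}.
\]
Its eigenvalues are real. The two-grid method is the case $L=1$. Define $\lambda>1$ and $\beta_c$ by
\begin{equation}\label{equ:lambda}
 \lambda+\frac1\lambda=2+\frac{\sigma^2\gamma_p|\Omega|}{\beta},\qquad
 \beta_c=2\sigma^2\gamma_p|\Omega| .
\end{equation}
Then $\lambda<2$ for $\beta>\beta_c$, and $\lambda>2$ for $\beta<\beta_c$.

\begin{theorem}\label{thm:outliers}
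Fix $L\ge1$. There are numbers
\[
 \lambda_0>1>\lambda_1\ge\dots\ge\lambda_L ,
\]
depending only on $L$, on $\gamma_p|\Omega|/\beta$, and on the cells at the pin, with the following property. As $n\to\infty$, $L+1$ eigenvalues of $Q_{n,L}$, counted with multiplicity, converge to $\lambda_0,\dots,\lambda_L$. All the others lie within $C_Lh_n$ of $1$. For $L=1$ we have $\lambda_0=\lambda$ and $\lambda_1=1/\lambda$.
\end{theorem}
\begin{proof}
We work in $V_{n+L}$ and allow constants to depend on $L$. Put
\[
 A_k=\hH_n^{-1/2}\hH_{n+k}\hH_n^{-1/2},\qquad B_k=\hH_n^{1/2}K_k\hH_n^{1/2}.
\]
Then \eqref{equ:K} becomes
\begin{equation}\label{equ:B}
 B_0=I,\qquad B_k=2B_{k-1}-B_{k-1}A_kB_{k-1},
\end{equation}
and $Q_{n,L}$ is similar to the symmetric operator
\[
 \Phi(A_1,\dots,A_L):=A_L^{1/2}B_{L-1}A_L^{1/2}.
\]
On tuples of symmetric operators with $cI\le A_k\le CI$, the map $\Phi$ is Lipschitz in the operator norm, with a constant independent of the dimension.

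Let $\Delta_k=\ell_{n+k}-\ell_n$, $e_n=\sqrt\tau\,\hH_n^{-1/2}\ell_n$ and $d_{n,k}=\sqrt\tau\,\hH_n^{-1/2}\Delta_k$. By \eqref{equ:rankone}, \eqref{equ:Hj} and $\hH_n\ge\beta I$,
\begin{equation}\label{equ:Aprime}
 \|A_k-A_k'\|\le Ch_n,\qquad
 A_k':=I-e_n\otimes e_n+(e_n+d_{n,k})\otimes(e_n+d_{n,k}).
\end{equation}

We next find the limit of the Gram matrix of $e_n,d_{n,1},\dots,d_{n,L}$. The fields $\Delta_k$ are bounded in $L_2$ and tend to zero in $H^{-1}$. Hence $G_n\Delta_k\to0$, that is, $\|H_n^{-1}\Delta_k-\beta^{-1}\Delta_k\|\to0$. Also $(H_n^{-1}\ell_n,\Delta_k)=O(1)$, by \eqref{equ:yj} and Lemma~\ref{lem:basic}(c). The Sherman--Morrison formula reads
\[
 \hH_n^{-1}=H_n^{-1}-\frac{\tau}{N_n}\,(H_n^{-1}\ell_n)\otimes(H_n^{-1}\ell_n),
\]
and $N_n\to\infty$ by \eqref{equ:N}. It follows that
\begin{gather*}
 \|e_n\|^2=1-\frac1{N_n}\to1,\qquad
 (e_n,d_{n,k})=\frac{\tau}{N_n}(H_n^{-1}\ell_n,\Delta_k)\to0,\\
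 (d_{n,k},d_{n,l})=\frac\tau\beta\,(\Delta_k,\Delta_l)+o(1).
\end{gather*}
By Proposition~\ref{prop:profile}, $\Sd^{-n}\Delta_k\to\Sd D+\dots+\Sd^kD$ in $L_2$. In the Hilbert space $\R\oplus L_2(\R^2)^2$ put
\[
 e=(1,0),\qquad a_k=\big(0,\sqrt{\tau/\beta}\ \Sd^kD\big),\qquad
 d_k=a_1+\dots+a_k .
\]
We have shown that the Gram matrix of $e_n,d_{n,1},\dots,d_{n,L}$ converges to that of $e,d_1,\dots,d_L$. The latter vectors are linearly independent by Proposition~\ref{prop:profile}. Let $W$ be their span.

For large $n$, the span of $e_n,d_{n,1},\dots,d_{n,L}$ therefore has dimension $L+1$. Each $A_k'$ is the identity on its orthogonal complement. On the span itself, the matrix of $A_k'$ in the Gram--Schmidt basis depends continuously on the Gram matrix. So it converges to the corresponding matrix of the operator
\[
 A_k^\infty=I-e\otimes e+(e+d_k)\otimes(e+d_k)=E_k^*E_k,\qquad
 E_kx=x+(d_k,x)e ,
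\]
on $W$. The shear $E_k$ is invertible, so $A_k^\infty$ is positive definite. Consequently $A_k$ and $A_k'$ lie between $cI$ and $CI$ for large $n$.

By \eqref{equ:Aprime} and Weyl's inequality, the ordered eigenvalues of $Q_{n,L}$ are within $Ch_n$ of those of $\Phi(A_1',\dots,A_L')$. Of the latter, $L+1$ converge to the eigenvalues of $\Phi(A_1^\infty,\dots,A_L^\infty)$, and the rest equal~$1$.

It remains to locate the limits. Let $B_k^\infty$ be given by \eqref{equ:B} with $A_k^\infty$ in place of $A_k$. Put $Y_0=E_0=I$ and $Y_k=E_kB^\infty_{k-1}E_k^*$ for $k\ge1$. Then $\Phi(A_1^\infty,\dots,A_L^\infty)$ is similar to $Y_L$, and $E_kB_k^\infty E_k^*=2Y_k-Y_k^2$. Hence
\[
 Y_k=R_k(2Y_{k-1}-Y_{k-1}^2)R_k^*,\qquad
 R_kx=E_kE_{k-1}^{-1}x=x+(a_k,x)e .
\]
Since $\|a_k\|^2=\tau\sigma^2/\beta$, the theorem follows from parts (a) and (b) of Lemma~\ref{lem:app}.
\end{proof}

The spectral distance of \cite{DD,DS} between two symmetric positive definite operators is the largest modulus of the logarithms of their generalized eigenvalues. For zero-mean pressures, the distance between the Hessian and its two-grid approximation tends to zero. For pinned pressures, the case $L=1$ of the theorem and \eqref{equ:lambda} give the following limit.

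\begin{corollary}
The spectral distance on $V_j$ between $\hH_j$ and its two-grid approximation $\hH_{j-1}$ converges to
\[
 \ln\lambda=2\,\mathrm{arsinh}\Big(\frac\sigma2\sqrt{\gamma_p|\Omega|/\beta}\Big)>0 .
\]
\end{corollary}

We now let the number of grids vary.

\begin{theorem}\label{thm:multi}
Let $\lambda$ and $\beta_c$ be given by \eqref{equ:lambda}.
\begin{enumerate}
\item[(a)] Suppose that $\beta>\beta_c$, and let $\lambda<\Lambda<2$. There is an $n_0$ such that, for all $n\ge n_0$ and all $L\ge1$, the eigenvalues of $Q_{n,L}$ lie in $[2-\Lambda,\Lambda]$. In particular, the preconditioner is positive definite.
\item[(b)] Suppose that $\beta<\beta_c$. There are $n_0$ and $c,C>0$ such that, for all $n\ge n_0$ and all $L\ge2$, the preconditioner is indefinite. Moreover, the smallest eigenvalue $-y_{n,L}$ of $Q_{n,L}$ is negative and satisfies
\begin{equation}\label{equ:blow}
 c\,2^L\le\ln(1+y_{n,L})\le C\,2^L .
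\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
On $L_2(\Omega)^2$ put $\mathsf Y_0=I$ and, for $L\ge1$,
\[
 \mathsf Y_L=\hH_{n+L}^{1/2}K_{L-1}\hH_{n+L}^{1/2},\qquad
 \mathsf R_L=\hH_{n+L}^{1/2}\hH_{n+L-1}^{-1/2}.
\]
The spectrum of $\mathsf Y_L$ consists of $1$ and the eigenvalues of $Q_{n,L}$. From \eqref{equ:K} we obtain
\begin{equation}\label{equ:rec}
 \mathsf Y_L=\mathsf R_L\,(2\mathsf Y_{L-1}-\mathsf Y_{L-1}^2)\,\mathsf R_L^* .
\end{equation}
The spectrum of $\mathsf R_L\mathsf R_L^*$ consists of $1$ and the eigenvalues of the two-grid operator $Q_{n+L-1,1}$. By the two-grid case of Theorem~\ref{thm:outliers}, for each $\Lambda>\lambda$ there is thus an $n_0$ with
\begin{equation}\label{equ:RR}
 \Lambda^{-1}I\le\mathsf R_L\mathsf R_L^*\le\Lambda I
 \qquad\forall\,n\ge n_0,\ L\ge1 .
\end{equation}

(a) The function $x\mapsto2x-x^2$ maps $[2-\Lambda,\Lambda]$ onto $[\Lambda(2-\Lambda),1]$. By \eqref{equ:rec} and \eqref{equ:RR}, the bounds $(2-\Lambda)I\le\mathsf Y_L\le\Lambda I$ therefore pass from $L-1$ to $L$. They hold for $L=0$.

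(b) Now $\lambda>2$. By the proof of Theorem~\ref{thm:outliers} and Lemma~\ref{lem:app}(c), $y_{n,2}$ converges to a limit strictly larger than $\lambda-2$. We may therefore choose $\Lambda>\lambda$, $\eta>\Lambda-2$ and $n_0$ such that \eqref{equ:RR} holds and $y_{n,2}\ge\eta$ for $n\ge n_0$. Fix such an $n$ and write $y_L=y_{n,L}$.

Suppose that $y_L>0$, and let $v$ be a unit eigenvector of $\mathsf Y_L$ for $-y_L$. The vector $x=(\mathsf R_{L+1}^*)^{-1}v$ satisfies $\|x\|^2\le\Lambda$ and $(\mathsf Y_{L+1}x,x)=-y_L(2+y_L)$. Hence
\begin{equation}\label{equ:growth}
 y_{L+1}\ge\frac{y_L(2+y_L)}{\Lambda}.
\end{equation}
With $\vartheta=(2+\eta)/\Lambda>1$, induction gives $y_L\ge\eta\,\vartheta^{L-2}$ for all $L\ge2$. In particular, $\mathsf Y_L$ has a negative eigenvalue, and so has the congruent operator $K_{L-1}$. Since $K_{L-1}=\beta^{-1}I$ on $V_{n+L-1}^\perp$, it is indefinite on $V_{n+L}$.

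Choose $L_0\ge2$ with $\eta\,\vartheta^{L_0-2}\ge2\Lambda$. By \eqref{equ:growth}, $y_{L+1}/\Lambda\ge(y_L/\Lambda)^2$, and so
\[
 y_L\ge\Lambda\,2^{\,2^{L-L_0}}\qquad\text{for }L\ge L_0 .
\]
Together with $y_L\ge\eta$ for $2\le L<L_0$, this proves the lower bound in \eqref{equ:blow}.

For the upper bound, note that $\|\mathsf Y_L\|\ge1$. Then \eqref{equ:rec} and \eqref{equ:RR} give $3\Lambda\|\mathsf Y_{L+1}\|\le(3\Lambda\|\mathsf Y_L\|)^2$. Hence $y_L\le\|\mathsf Y_L\|\le(3\Lambda)^{2^L}$.
\end{proof}

The two-grid eigenvalues alone would not give \eqref{equ:blow} by this argument. They yield only $\liminf_n y_{n,2}\ge\lambda-2$, and $\lambda-2$ is a fixed point of the map $y\mapsto y(2+y)/\lambda$. The strict inequality comes from the linear independence in Proposition~\ref{prop:profile}.

\section{Results for the square and the cube}\label{sec:ex}

The experiments in~\cite{DS} use $\mathbf Q_2$--$\mathbf Q_1$ elements on uniform grids of the unit square. For a pin at a corner, a single cell gives an explicit lower bound for the threshold.

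\begin{proposition}\label{prop:square}
Let $\Omega=(0,1)^2$ be meshed by congruent squares, and let the pin be a corner. Then $\sigma>1$, and hence $\beta_c>2\gamma_p$.
\end{proposition}
\begin{proof}
A dilation of $\T_\infty$ acts on $D$ as an $L_2$-isometry. So we may assume that the corner cell of $\T_\infty$ is $T=(0,1)^2$, with coordinates $(x,y)$. On $T$ the components $z^{(1)},z^{(2)}$ of $z$ are combinations of the monomials $x^ay^b$ with $a,b\in\{1,2\}$. Test \eqref{equ:limit} with $v=0$ and with the basis function $q$ that equals $(1-x)(1-y)$ on $T$. Integration by parts gives
\[
 1=-\int_T(1-y)\,z^{(1)}-\int_T(1-x)\,z^{(2)} .
\]
We have $D=z-\Sd^{-1}z$, because both sides have the same gradient and vanish on $\partial\Cone$. So on $T$ the coefficient of $x^ay^b$ in $D$ is $1-2^{-1-a-b}$ times the coefficient in $z$. Thus $\int_T(1-y)z^{(1)}=\varphi(D^{(1)})$ for the linear functional $\varphi$ defined by
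\[
 \varphi(x^ay^b)=\frac{1}{(1-2^{-1-a-b})(a+1)(b+1)(b+2)} .
\]
Its values on $xy$, $x^2y$, $xy^2$, $x^2y^2$ are $\frac2{21}$, $\frac8{135}$, $\frac2{45}$, $\frac8{279}$. The functions $\sqrt3\,x$ and $\sqrt5\,(4x^2-3x)$ are orthonormal on $(0,1)$. Evaluating $\varphi$ on their tensor products, we find that its norm with respect to $L_2(T)$ satisfies
\[
 \|\varphi\|^2=\Big(\frac27\Big)^2+15\Big(\frac{46}{945}\Big)^2
 +15\Big(\frac{34}{315}\Big)^2+25\Big(\frac{698}{9765}\Big)^2<0.42 .
\]
The second integral is treated in the same way, with $x$ and $y$ exchanged. Therefore $1\le\|\varphi\|\,(\|D^{(1)}\|+\|D^{(2)}\|)\le\sqrt{0.84}\,\sigma$.
\end{proof}

The table of iteration counts in \cite[Section~4]{DS} contains fourteen parameter sets with $\gamma_p>0$. Thirteen of them have $\beta\le\gamma_p$, and so lie below the threshold for a corner pin. In the same table, for $\gamma_u=0$, $\gamma_p=1$, $\beta=10^{-1}$ and $h=2^{-6}$, the counts for two, three and four grids are $5$, $7$ and $9$. Such growth is consistent with each grid adding an outlier. We offer this only as a comparison, since the table does not specify the normalization of the pressure and our results are asymptotic.

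The target pressure in those experiments is $p_d=\cos\pi x\cos\pi y$. If it is pinned at the corner $(0,0)$ too, then $m=1$. By \eqref{equ:fstar} and \eqref{equ:reg}, $p^*(0)$ is a real-analytic function of $\beta>0$ that tends to zero as $\beta\to\infty$. So $\mu\ne0$ for all $\beta$ outside a discrete subset of $(0,\infty)$, and Theorem~\ref{thm:control} then gives $\|\hf_j-f^*\|\sim2|\mu|\,(\pi|\ln h_j|)^{-1/2}$.

The definitions of $\hH_j$ and $Q_{n,L}$, and the identities \eqref{equ:rankone} and \eqref{equ:rec}, carry over to three dimensions. There the outliers do not stay bounded.

\begin{proposition}\label{prop:cube}
Let $\Omega=(0,1)^3$, with $\mathbf Q_2$--$\mathbf Q_1$ elements on uniformly refined meshes of congruent cubes satisfying \eqref{equ:stab}, and let the pin be a vertex of $\T_0$. For every $\beta>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, the two-grid operator $Q_{n,1}$ has an eigenvalue at least $c/h_n$ and an eigenvalue at most $h_n/c$. The preconditioner is indefinite for all $n\ge n_0$ and $L\ge2$.
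\end{proposition}
\begin{proof}
Lemma~\ref{lem:blowup} uses no elliptic regularity, and it holds here with
\[
 Z_j=\big(h_j^2\,\ell_j(h_j\,\cdot),\ h_j^3\,\xi_j(h_j\,\cdot)\big).
\]
Only the approximation of velocities in its proof changes. A field on $\R^3$ with square integrable gradient lies in $L_6$ after a constant is subtracted, and that constant is zero for a boundary pin. An ordinary cutoff therefore replaces the logarithmic one.

It follows that the gradients of $h_j^2\ell_j(h_j\,\cdot)$ and $h_j^2\ell_{j-1}(h_j\,\cdot)$ converge in $L_2$ to $\nabla z$ and $\frac18(\nabla z)(\cdot/2)$. These limits are linearly independent, because a nonzero $L_2$-function is not a multiple of its dilate. Undoing the scaling and using the inverse inequality, we get for large $j$
\[
 c\,(t_1^2+t_2^2)\le h_j^3\,\|\nabla(t_1\ell_j+t_2\ell_{j-1})\|^2
 \le Ch_j\,\|t_1\ell_j+t_2\ell_{j-1}\|^2\qquad\forall\,t_1,t_2\in\R .
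\]
Let $f$ be the component of $\ell_j$ orthogonal to $\ell_{j-1}$. Then $\|f\|^2\ge c/h_j$. By \eqref{equ:rankone},
\[
 (\hH_jf,f)\ge\tau\|f\|^4,\qquad(\hH_{j-1}f,f)=(H_{j-1}f,f)\le C\|f\|^2 .
\]
With $j=n+1$ this gives the large eigenvalue. Exchanging the two levels gives the small one.

For large $n$, the operator $\mathsf Y_1$ thus has an eigenvalue larger than $2$. The function $2x-x^2$ is negative for $x>2$ and for $x<0$. So by \eqref{equ:rec} and induction, $\mathsf Y_L$ has a negative eigenvalue for every $L\ge2$. Indefiniteness follows as in the proof of Theorem~\ref{thm:multi}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Taylor--Hood discretizations on uniformly refined affine meshes of a convex polygon, pinning the pressure does not change the limit of the discrete optimal controls. It does reduce their rate of convergence to $|\ln h|^{-1/2}$, unless the constant $m$ happens to equal the optimal pressure at the pin. The two outliers observed in~\cite{DS} are the first case of a general rule, by which each grid contributes one. With two grids the preconditioner remains positive definite. With more grids and $\beta<\beta_c$, the Newton steps turn the large outlier into a negative eigenvalue and then amplify it, however fine the base mesh. All these effects disappear if the mean is removed from the pressure before it enters the cost functional. The borderline case $\beta=\beta_c$ and meshes of general quadrilaterals are not covered by our analysis.

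\appendix
\section{Some facts about a matrix recursion}\label{sec:app}

Let $e,a_1,\dots,a_L$ be a basis of a Euclidean space $W$, with $\|e\|=1$, $(e,a_k)=0$ and $\|a_k\|=\alpha$ for all $k$. Define $R_kx=x+(a_k,x)e$, so that $R_k^*x=x+(e,x)a_k$, and let
\[
 Y_0=I,\qquad Y_k=R_k(2Y_{k-1}-Y_{k-1}^2)R_k^*,\quad 1\le k\le L .
\]
Let $\lambda>1$ satisfy $\lambda+\lambda^{-1}=2+\alpha^2$.

\begin{lemma}\label{lem:app}
The following statements hold:
\begin{enumerate}
\item[(a)] $R_kR_k^*$ has the eigenvalues $\lambda$ and $1/\lambda$ on $\spn\{e,a_k\}$, and it is the identity on the orthogonal complement. This applies in particular to $Y_1=R_1R_1^*$.
\item[(b)] $Y_L$ has one eigenvalue larger than $1$ and $L$ eigenvalues smaller than $1$.
\item[(c)] If $L=2$ and $\lambda>2$, the smallest eigenvalue of $Y_2$ is strictly less than $2-\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the orthonormal basis $e,a_k/\alpha$ of $\spn\{e,a_k\}$, the matrix of $R_kR_k^*$ is
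\[
 \begin{bmatrix}1+\alpha^2&\alpha\\ \alpha&1\end{bmatrix}.
\]
It has determinant $1$ and trace $2+\alpha^2$. Both $R_k$ and $R_k^*$ fix the vectors orthogonal to this plane.

(b) Let $W_k=\spn\{e,a_1,\dots,a_k\}$. By induction, $Y_k=I$ on $W_k^\perp$. We show, also by induction, that for $k\ge1$ the operator $I-Y_k$ has $k$ positive eigenvalues and one negative eigenvalue on $W_k$.

Split $W_k$ orthogonally into $W'=\spn\{a_1,\dots,a_{k-1}\}$, $\R e$ and $\R w$, where $w$ is a unit vector orthogonal to $W_{k-1}$. Then $\rho=(a_k,w)\ne0$. For nonzero $x\in W'$ we have $R_k^*x=x$, and therefore
\[
 ((I-Y_k)x,x)=\|(I-Y_{k-1})x\|^2>0
\]
by the induction hypothesis. For $k=1$ there is no such $x$. Furthermore, $Y_kw=R_kw=w+\rho e$. So the block matrix of $I-Y_k$ on $W_k$ has the form
\[
 \begin{bmatrix}M&*&0\\ *&*&-\rho\\ 0&-\rho&0\end{bmatrix},
\]
where $M$ is positive definite of order $k-1$. The Schur complement of $M$ is a $2\times2$ matrix with determinant $-\rho^2<0$, so it has one eigenvalue of each sign. This completes the induction, and the case $k=L$ is (b).

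(c) Let $v\in\spn\{e,a_1\}$ be a unit eigenvector of $Y_1$ for $\lambda$, and let $x=(R_2^*)^{-1}v$. Then $(Y_2x,x)=-\lambda(\lambda-2)$, and $\|x\|^2\le\lambda\|R_2^*x\|^2=\lambda$ by (a). Equality would force $x$, and hence $v=R_2^*x$, to lie in $\spn\{e,a_2\}$. By linear independence, $v$ would then be a multiple of $e$. This is impossible, since $Y_1e=(1+\alpha^2)e+a_1$. Thus $\|x\|^2<\lambda$, and $(Y_2x,x)/\|x\|^2<2-\lambda$.
\end{proof}

\end{document}
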